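# Under Weak Isotropic Noise, the Time-Averaged Compact Cooperative Neural Network Computes the Centroid of a Bounded Set of L₁ Norm Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a constrained least absolute deviation (LAD) problem has many solutions, Xia's compact cooperative recurrent neural network (CRNN) stops at one that depends on its initial state. This paper determines what the network computes when its neurons carry independent white noise of equal intensity. For linear and box constraints and a bounded solution set, the output becomes uniformly distributed on that set and its time average approaches the centroid. The error is $O(\sqrt{\log\lambda/\lambda})$, where $\lambda$ is the gain-to-noise ratio. The bound is uniform over observations whose solution sets have a given maximal diameter, and for the distribution it is sharp up to the logarithm. The same limit holds under an ellipsoidal constraint, given exact projection and bounded multipliers. More generally, consider an $N$-neuron network with a compact equilibrium set, for which the distance to each equilibrium is a strict Lyapunov function and the restoring force does not fade at infinity. If it is piecewise affine, its weak-noise law is uniform on the equilibria, although it need not have a potential. Otherwise the law can be nonuniform, but the weak-noise time average still lies inside the equilibrium set at a depth of at least $1/N$ times the inradius.**

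***Index Terms*—Centroid, constrained LAD estimation, degeneracy, recurrent neural networks, reflected Brownian motion.**

## I. Introduction

Consider the constrained LAD problem

$$\min\ \|Dx-d\|_1\quad\text{s.t.}\quad Bx=b,\quad Ax\le p,\quad x\in\Omega, \tag{1}$$

where $D\in R^{m\times n}$, $B\in R^{l\times n}$ and $A\in R^{r\times n}$. The set $\Omega$ is either a box, possibly with infinite bounds, or an ellipsoidal set $\{x: x^TQx\le\alpha\}$ with $Q\succeq0$ and $\alpha>0$. Let $X^*$ be the solution set.

Xia [1] proposed a compact CRNN for (1), and related networks appear in [2]. One purpose of these networks is to handle degenerate problems, in which $X^*$ need not be a point. This occurs with rank-deficient designs, even sample sizes and bounded-noise models. Global convergence then does not specify an estimator, because every point of $X^*$ belongs to an equilibrium. Moreover, an analog circuit is noisy, and arbitrarily weak noise eventually carries the state across the whole equilibrium set. Which estimator does such a circuit compute?

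We answer this question for additive isotropic white noise.

1. For a box $\Omega$ and bounded $X^*$, the CRNN samples $X^*$ uniformly and its time average computes the centroid, up to an error $O(\sqrt{\log\lambda/\lambda})$. The constant depends on $(d,b,p)$ only through a bound on the diameter of $X^*$. No rank, Slater or nondegeneracy condition is needed (Theorem 3).
2. The same limit holds, without a rate, for an ellipsoidal $\Omega$ with exact projection and a bounded equilibrium set (Theorem 4).
3. The uniform law holds for every piecewise affine network that is *admissible*, meaning that it has a compact equilibrium set and satisfies the Lyapunov conditions (5) below (Theorem 2). There is a discrete-time counterpart (Corollary 1).
4. For every admissible network, weak noise and averaging select a relative interior solution, with a depth bound that is sharp within a factor of two (Theorem 1).

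In linear models with a uniform prior and uniform measurement errors, the centroid is the minimum mean square error estimator (Example 1). In that setting, noise turns the unmodified CRNN into a statistically optimal estimator.

## II. The Compact Cooperative Recurrent Neural Network With Noise

### A. Network Model

Let $g_S$ denote Euclidean projection onto a closed convex set $S$, and let $\mathcal N_S$ denote its normal cone. Norms without a subscript are Euclidean. Put

$$H=\begin{pmatrix}D\\B\\A\end{pmatrix},\quad \theta=\begin{pmatrix}d\\b\\p\end{pmatrix},\quad M=\begin{pmatrix}0&H^T\\-H&0\end{pmatrix},\quad q=\begin{pmatrix}0\\\theta\end{pmatrix}.$$

Let $V=[-1,1]^m\times R^l\times R^r_+$ and $K=\Omega\times V$. For a state $u=(x,v)\in R^N$, define

$$\tilde u=(\tilde x,\tilde v)=g_K(u-Mu-q),\qquad e(u)=u-\tilde u,\qquad F(u)=(I-M)e(u). \tag{2}$$

Write $F=(F_x,F_v)$. The CRNN of [1] is $\dot u=-\lambda F(u)$, with output $g_\Omega(x)$. The radial formula for $g_\Omega$ in [1] is the Euclidean projection for a ball, but not for a general ellipsoid. We always use the Euclidean projection.

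The equilibria are the saddle points of $v^T(Hx-\theta)$ on $\Omega\times V$. When they exist, they form a product $Z=X^*\times V^*$. For a box, they exist whenever (1) is feasible. The following properties are standard for projection-contraction methods [3].

**Proposition 1:** Let $\kappa_0=\|I-M\|$. For any $q\in R^N$, the field $F$ is Lipschitz, $\|e\|\le\|F\|\le\kappa_0\|e\|$, and

$$F(u)\in M\tilde u+q+\mathcal N_K(\tilde u), \tag{3}$$

$$(F(u)-F(u'))^T(u-u')\ge\|e(u)-e(u')\|^2. \tag{4}$$

*Proof:* Projections are Lipschitz, and skew symmetry gives $\|F\|^2=\|e\|^2+\|Me\|^2$. The vector $u-Mu-q-\tilde u$ lies in $\mathcal N_K(\tilde u)$, and adding $M\tilde u+q$ gives (3). The right side of (3) is monotone in $\tilde u$. Hence the left side of (4) is at least $(F(u)-F(u'))^T(e(u)-e(u'))=\|e(u)-e(u')\|^2$. ∎

Now let $F$ be any locally Lipschitz field on $R^N$, with zero set $Z$, and put $\rho(u)=\operatorname{dist}(u,Z)$. Call $F$ *admissible* if $Z$ is nonempty and compact and

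$$\begin{aligned}&F(u)^T(u-z)>0 &&(u\notin Z,\ z\in Z),\\ &\beta(\delta):=\inf_{\rho(u)\ge\delta}F(u)^T\nabla\rho(u)>0&&(\delta>0).\end{aligned} \tag{5}$$

The first condition is the one verified by the usual Lyapunov proof. It forces $Z$ to be convex, since it cannot hold for both endpoints of a segment containing $u$.

For a monotone field, the second condition follows from the first. Indeed, $F^T\nabla\rho$ is nondecreasing along each normal ray of $Z$, and it has a positive minimum on the compact set $\{\rho=\delta\}$. By (4), the CRNN is therefore admissible whenever $Z$ is nonempty and bounded, for any closed convex $\Omega$.

The noisy network is as follows.

*State equation*

$$du(t)=-\lambda(t)F(u(t))\,dt+dW(t). \tag{6}$$

*Output equation for the CRNN*

$$w(t)=g_\Omega(x(t)),\qquad \bar w(T)=\frac1T\int_0^Tw(t)\,dt.$$

Here $W$ is a standard Brownian motion, $\lambda(\cdot)$ is positive and continuous, and $u(0)$ is arbitrary. Solutions exist for all time if $F$ is Lipschitz or admissible. We say that the gain is *at least* $\lambda_0$ if $\lambda(t)\ge\lambda_0$ for all large $t$.

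A time change reduces noise $\sigma\,dW$ to (6) with gain $\lambda/\sigma^2$. In particular, the case $\lambda(t)\to\infty$ covers a fixed gain with $\sigma(t)\to0$ and $\int\sigma^2dt=\infty$, provided that averages are weighted by $\sigma^2$.

For a process $\xi$, let $\mu_T[\xi]$ be the distribution of its values over the time interval $[0,T]$. Let $U_S$ be the uniform distribution on a compact convex set $S$ within its affine hull. Its mean is the *centroid* of $S$. Let $\mathsf W$ be the 1-Wasserstein distance, which bounds the distance between means.

### B. Comparison

For a gradient field, the stationary law is an explicit Gibbs measure, and its weak-noise limit follows from Laplace's method [4]. This covers the field $u-g_Z(u)$ studied in [5], [6]. That field also approximates reflected Brownian motion, with rate $\sqrt{\log\lambda/\lambda}$ in a polyhedron [7]. However, it requires the solution set to be known in advance.

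The CRNN is generally not a gradient system: where no unit saturates, its Jacobian is $M+M^TM$. Stationary laws of primal-dual diffusions generally differ from the intended Gibbs measure [8].

Katzenberger's theorem [9] treats nongradient fields that are smooth near an attracting manifold. Here the equilibrium set has a boundary and corners, and the field is nonsmooth there. The direction in which the state is pushed back at this boundary determines the limit law. Our main observation, Lemma 5, is that the Lyapunov inequality forces this direction to be exactly normal for piecewise affine fields.

Interior point methods are known to approach relative interior solutions of linear programs [10]. Theorem 1 obtains this property from noise alone, for all admissible networks. We know of no earlier identification of the weak-noise limit for these nongradient networks on degenerate problems.

Two comparison techniques are borrowed. The function used in Lemma 4 is adapted from proofs of Lipschitz continuity of polyhedral reflection maps [11], [12]. The quadratic estimate in Theorem 4 follows Tanaka [13].

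### C. Global Convergence

Divide time into blocks $[j\tau,(j+1)\tau]$. For a sequence $(s_j)$, write

$$\operatorname{av}s_j=\limsup_{J\to\infty}J^{-1}\sum_{j<J}s_j.$$

Statements about trajectories hold almost surely. The positive constants $c$ and $C$ may change from line to line.

**Lemma 1:** Let $S$ be a nonempty closed convex set, and let $\rho=\operatorname{dist}(\cdot,S)$. Suppose that $F^T\nabla\rho\ge\beta$ wherever $\rho\ge\delta$, that the gain is at least $\lambda_0$, and that $0<\gamma\le\lambda_0\beta-N/(2\delta)$. Let $\rho_j$ be the supremum of $\rho(u(t))$ on block $j$. Then $\operatorname{av}\rho_j^2<\infty$ and, with an absolute constant $C$,

$$\operatorname{av}\rho_j\le\delta+C\gamma^{-1}\log(2+\gamma^2\tau). \tag{7}$$

*Proof:* Outside $S$, the gradient $\nabla\rho$ is a locally Lipschitz unit vector, and $\Delta\rho\le N/\rho$ almost everywhere. Extend $\nabla\rho$ to $S$ by a fixed unit vector. Then $\omega(t)=\int_0^t\nabla\rho(u)^TdW$ is a scalar Brownian motion.

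Apply the Itô–Krylov formula [14] to a smooth function of $\rho$ that equals $\rho$ on $[\delta,\infty)$ and is constant near zero. On every sufficiently late interval $[s,t]$ on which $\rho\ge\delta$, it gives

$$\rho(u(t))\le\rho(u(s))+\omega(t)-\omega(s)-\gamma(t-s).$$

Since $\omega(t)-\gamma t\to-\infty$, the state eventually visits $\{\rho\le\delta\}$. Taking $s$ to be the last such visit, we obtain from then on

$$\rho(u(t))\le\delta+G(t),\qquad G(t)=\sup_{s\le t}\,[\omega(t)-\omega(s)-\gamma(t-s)], \tag{8}$$

where $\omega$ has been extended to negative times.

The process $G$ is stationary and ergodic. For $\gamma=1$, its maximum on $[0,1]$ has an exponential tail, because it is at most the exponential variable $G(0)$ plus the oscillation of $\omega$ on $[0,1]$. By Brownian scaling and a union bound over $\lceil\gamma^2\tau\rceil$ unit intervals,

$$E\max_{[0,\tau]}G\le C\gamma^{-1}\log(2+\gamma^2\tau),$$

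and the second moment is finite. The ergodic theorem completes the proof. ∎

For an admissible field, take $S=Z$. A large $\delta$ makes Lemma 1 applicable for every $\lambda_0>0$. Letting $\lambda_0\to\infty$ and then $\delta\to0$ gives a deterministic positive bound

$$\operatorname{av}\rho_j\le\bar\rho(\lambda_0),\qquad \bar\rho(\lambda_0)\to0\quad(\lambda_0\to\infty). \tag{9}$$

**Lemma 2:** Let $F$ be admissible and let the gain be at least $\lambda_0>0$. Then $\|u(T)\|=O(\sqrt T)$. If $Z$ contains a segment of length $\ell>0$ parallel to the unit vector $a$, then

$$\limsup_{T\to\infty}\frac1T\int_0^T\lambda\,|a^TF(u)|\,dt\le\frac N\ell. \tag{10}$$

*Proof:* For $z\in Z$, Itô's formula gives

$$\tfrac12\|u(T)-z\|^2+\int_0^T\lambda F^T(u-z)\,dt=\tfrac12\|u(0)-z\|^2+\tfrac12NT+\int_0^T(u-z)^TdW.$$

By Lemma 1, the last integral has quadratic variation $O(T)$, so it is $o(T)$. Both terms on the left are nonnegative, which proves the first claim.

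Now let $z$ be the midpoint of the segment. Applying (5) to its endpoints gives $F^T(u-z)\ge(\ell/2)|a^TF|$, and (10) follows. ∎

**Theorem 1:** Let $F$ be admissible, let $a$ and $\ell$ be as in Lemma 2, and put $\bar u(T)=T^{-1}\int_0^Tu\,dt$. If the gain is at least $\lambda_0$, then

$$\liminf_{T\to\infty}\Big[\max_{z\in Z}a^Tz-a^T\bar u(T)\Big]\ge\frac{\ell}{2N}-\varepsilon(\lambda_0), \tag{11}$$

where $\varepsilon(\lambda_0)\to0$ as $\lambda_0\to\infty$.

Suppose that $\lambda(t)\to\infty$, and let $r_0$ be the inradius of $Z$ in its affine hull. Then every limit point of $\bar u(T)$ is the center of a ball of radius $r_0/N$ in that hull which is contained in $Z$.

*Proof:* Put $s(u)=\max_{z\in Z}a^Tz-a^Tu$ and $k=\ell/N$. For $\eta>0$, define

$$\chi(s)=\min\{(k-s)_+,\ k(1+s/\eta)_+\}.$$

Then $\int\chi=k(k+\eta)/2$. Since $s\ge-\rho$, checking the cases $s\ge0$ and $s<0$ gives

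$$s+\chi(s)\ge k-(1+k/\eta)\rho. \tag{12}$$

Choose $\psi$ with $\psi''=\chi$ and $|\psi'|\le\frac12\int\chi$. In Itô's formula for $\psi(s(u))$, the endpoint and martingale terms are $o(T)$. Hence (10) yields

$$\limsup_{T\to\infty}\frac1T\int_0^T\chi(s(u))\,dt\le\frac N\ell\int\chi=\frac{k+\eta}2.$$

Average (12), use (9), and take $\eta=\sqrt{\bar\rho(\lambda_0)}$. This proves (11).

If $\lambda(t)\to\infty$, then (9) and (11) hold for every integer $\lambda_0$. By (9) and convexity, all limit points lie in $Z$. Applying (11) with $\ell=2r_0$ to a countable dense set of directions parallel to $Z$ gives the ball. ∎

To identify the limit law, we compare the state with reflected Brownian motion. Let $L$ be a subspace with orthogonal projector $P$, and let $\Gamma\subset L$ be compact and convex with nonempty interior in $L$. Reflected Brownian motion is the unique solution of

$$dY=P\,dW-d\Lambda,\qquad Y\in\Gamma,\qquad d\Lambda\in\mathcal N_\Gamma(Y),$$

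where $\Lambda$ is continuous and of locally bounded variation, and normal cones are taken in $L$ [13]. Its semigroup $\mathcal S_t$ preserves $U_\Gamma$. Because $\Gamma$ is convex, it satisfies the standard gradient bounds (see [15])

$$\operatorname{Lip}(\mathcal S_tf)\le\min\Big\{\operatorname{Lip}f,\ \frac{\max f-\min f}{2\sqrt t}\Big\}. \tag{13}$$

Fix a positive $\tau\ge(\operatorname{diam}\Gamma)^2$. Given an adapted process $\xi$ in $L$, let $Y^j$ be the reflected motion on block $j$ that starts from $g_\Gamma(\xi(j\tau))$. Let $\Delta_j$ be the supremum of $\|\xi-Y^j\|$ on that block.

**Lemma 3:** $\limsup_{T\to\infty}\mathsf W(\mu_T[\xi],U_\Gamma)\le4\operatorname{av}\Delta_j$.

*Proof:* Let $h$ be 1-Lipschitz on $\Gamma$ with zero mean under $U_\Gamma$. By (13), $\mathcal S_\tau$ at least halves Lipschitz constants. Thus $\phi=\int_0^\infty\mathcal S_th\,dt$ exists, and $\operatorname{Lip}\phi\le2\tau$. The variables

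$$\int_{j\tau}^{(j+1)\tau}h(Y^j)\,dt+\phi\big(Y^j((j+1)\tau)\big)-\phi\big(Y^j(j\tau)\big) \tag{14}$$

are bounded martingale differences, so their averages tend to zero.

Replacing $Y^j$ by $\hat\xi=g_\Gamma(\xi)$ changes (14) by at most $3\tau\Delta_j$ and makes the $\phi$ terms telescope. Therefore

$$\limsup_{T\to\infty}\Big|\int h\,d\mu_T[\hat\xi]\Big|\le3\operatorname{av}\Delta_j.$$

These functions $h$ form a compact set in the supremum norm, so the same bound holds for $\mathsf W(\mu_T[\hat\xi],U_\Gamma)$. Finally, $\|\xi-\hat\xi\|\le\Delta_j$ on block $j$. ∎

**Lemma 4:** Let $\mathcal A\subset L$ be finite, and suppose that every normal cone of $\Gamma$ is generated by vectors from $\mathcal A$. Suppose that on block $j$ we have $d\xi=P\,dW-\lambda f\,dt$, where

$$\operatorname{dist}(\xi,\Gamma)\le\eta,\qquad f\in\operatorname{cone}\Big\{a\in\mathcal A:\ \max_{y\in\Gamma}a^T(y-\xi)\le\eta\Big\}. \tag{15}$$

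Then $\Delta_j\le C\eta$, where $C$ depends only on $\mathcal A$.

*Proof:* We may assume that $\eta>0$ and that $\|a\|\le1$ on $\mathcal A$. The path $\zeta=\xi-Y^j$ has bounded variation and initial norm at most $\eta$. By (15), both terms of $d\zeta=-\lambda f\,dt+d\Lambda$ point into

$$\operatorname{cone}\{a\in\pm\mathcal A:\ a^T\zeta\le\eta\}. \tag{16}$$

Let $S$ range over the subspaces spanned by subsets of $\mathcal A$, including $\{0\}$. Let $\kappa>0$ be a lower bound for all nonzero distances $\operatorname{dist}(a,S)$ with $a\in\mathcal A$. Define

$$c_0=0,\qquad c_{i+1}=c_i+\kappa^{-2}(\sqrt{c_i}+2\eta)^2,\qquad \Psi(\zeta)=\max_S\,[\operatorname{dist}(\zeta,S)^2+c_{\dim S}].$$

Suppose that a subspace $S$ of dimension $i$ attains the maximum at some time. Let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $S$. Comparison with $\{0\}$ gives $\|\zeta-\zeta^\perp\|\le\sqrt{c_i}$. For $a\in\pm\mathcal A$ outside $S$, comparison with $S+Ra$ gives

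$$|a^T\zeta^\perp|\ge\kappa\sqrt{c_{i+1}-c_i}=\sqrt{c_i}+2\eta.$$

Hence either $a^T\zeta^\perp<0$ or $a^T\zeta>\eta$, and this alternative persists at nearby times. For $a\in S$, we have $a^T\zeta^\perp=0$. By (16), $\operatorname{dist}(\zeta,S)^2$ is nonincreasing near the given time.

Only subspaces that attain the maximum at that time can attain it nearby. Thus $\Psi(\zeta)$ is nonincreasing throughout the block, and $\|\zeta\|^2\le\eta^2+c_{\dim L}\le C\eta^2$. ∎

We use two consequences of Hoffman's bound [16].

- **(H1)** For a finite family of polyhedra there are $\delta_1,\kappa>0$ such that a point within $s\le\delta_1$ of every member of a subfamily is within $\kappa s$ of their intersection. In particular, that intersection is nonempty.
- **(H2)** The nonempty sections of a polyhedron depend on the section parameter in a Lipschitz manner, in the Hausdorff distance.

Piecewise affine maps are understood to be continuous, with finitely many polyhedral pieces.

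**Lemma 5:** Let $F$ be admissible and piecewise affine. Then $Z$ is a polytope. There are $\delta_0,c,C>0$ such that, whenever $\rho(u)\le\delta_0$, some $z\in Z$ satisfies

$$\|u-z\|\le C\rho(u),\qquad F(u)\in\mathcal N_Z(z),\qquad F(u)^T(u-g_Z(u))\ge c\rho(u)^2.$$

*Proof:* The set $Z$ is compact, convex and a finite union of polyhedra, so it is a polytope.

Let $\Pi$ be a piece containing $u$, and let $J$ be the Jacobian of $F$ on $\Pi$. By (H1), $z=g_{\Pi\cap Z}(u)$ exists and satisfies the first bound. For $0<t\le1$, we have $F(z+t(u-z))=tF(u)$. Hence (5) gives

$$F(u)^T(z+t(u-z)-z')\ge0\qquad(z'\in Z).$$

Letting $t\to0$ shows that $F(u)\in\mathcal N_Z(z)$.

The vector $u-z$ lies in the intersection of $\mathcal N_{\Pi\cap Z}(z)$ with the tangent cone of $\Pi$ at $z$. For any nonzero $h$ in this intersection, $z+th\in\Pi\setminus Z$ for small $t>0$. Thus $h^TJh>0$ by (5). Only finitely many such closed cones occur, so $F(u)^T(u-z)\ge c\|u-z\|^2\ge c\rho(u)^2$. Adding $F(u)^T(z-g_Z(u))\ge0$ proves the last bound. ∎

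**Theorem 2:** Let $F$ be admissible and piecewise affine. There are $C$ and $\lambda_*$, depending only on $F$, such that for any gain at least $\lambda_0\ge\lambda_*$,

$$\limsup_{T\to\infty}\mathsf W(\mu_T[u],U_Z)\le C\sqrt{\log\lambda_0/\lambda_0}.$$

In particular, if $\lambda(t)\to\infty$, then $\mu_T[u]\to U_Z$.

*Proof:* Translate so that $0\in Z$. Take $L=\operatorname{span}Z$, $\Gamma=Z$ and $\xi=Pu$. Let $\mathcal A$ consist of the outer unit facet normals of $Z$ in $L$.

Suppose that $\rho_j\le\delta_0$. By Lemma 5, $PF(u)$ is a nonnegative combination of the normals of facets containing $z$, and $\|u-z\|\le C\rho_j$. Thus (15) holds with $\eta=C\rho_j$, and Lemma 4 gives $\Delta_j\le C\rho_j$. If $\rho_j>\delta_0$, then $\Delta_j\le\operatorname{diam}Z+\rho_j\le C\rho_j$ as well.

Since $\|u-\xi\|\le\rho$, Lemma 3 bounds the required limit by $C\operatorname{av}\rho_j$. By Lemma 5 and (5), $\beta(\delta)\ge c\delta$ for small $\delta$. Apply Lemma 1 with

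$$\delta=\sqrt{\log\lambda_0/\lambda_0},\qquad\gamma=c\lambda_0\delta/2.$$

For large $\lambda_0$ this choice is allowed, and (7) gives $\operatorname{av}\rho_j\le C\delta$. ∎

**Corollary 1:** Let $\mathcal T$ be piecewise affine and firmly nonexpansive, with a nonempty compact fixed point set $Z$. Let

$$u_{k+1}=\mathcal Tu_k+\sigma_k\nu_k,$$

where the $\nu_k$ are independent standard Gaussian vectors, $0<\sigma_k\to0$ and $\sum\sigma_k^2=\infty$. Then the empirical law of the points $\mathcal Tu_k$, weighted by $\sigma_k^2$, converges almost surely to $U_Z$ in $\mathsf W$.

*Proof:* The field $F=I-\mathcal T$ is monotone and satisfies $F(u)^T(u-z)\ge\|F(u)\|^2$ for $z\in Z$. It is therefore admissible, with $\|F\|\le\rho$. Expanding $\|\mathcal Tu-g_Z(u)\|^2$ shows that $\mathcal T$ never increases $\rho$, and decreases it by at least $\beta(\delta)/2$ when $\rho\ge\delta$.

Put $t_k=\sum_{i<k}\sigma_i^2$ and write $\sigma_k\nu_k=W(t_{k+1})-W(t_k)$. Define $u(t)=\mathcal Tu_k+W(t)-W(t_k)$ on $[t_k,t_{k+1})$. Fix $\sigma,\delta>0$, and let $\beta=\min\{\beta(\delta),\delta\}$.

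Every sufficiently late interval $(s,t]$ contains at least $(t-s)/\sigma^2-1$ jumps. The proof of (8) then gives $\rho\le2\delta+G$, with $\gamma=\beta/(2\sigma^2)-N/(2\delta)$, provided that this is positive. Letting $\sigma\to0$ and then $\delta\to0$ yields $\operatorname{av}\rho_j=0$.

Traverse each jump linearly, with $Y^j$ held fixed. Jumps have length at most $\rho_j$, so on blocks with $\rho_j\le\delta_0$ the direction of motion still lies in (16), with $\eta=C\rho_j$. As in Theorem 2, $\Delta_j\le C\rho_j$ and $\mu_T[u]\to U_Z$.

Finally, the time average of $\|W(t)-W(t_k)\|$ tends to zero, by the ergodic theorem for the modulus of continuity of $W$. ∎

For linear programs, the Douglas–Rachford form of ADMM [17] and the primal-dual hybrid gradient method [18] are piecewise affine and firmly nonexpansive in suitable inner products. Corollary 1 applies to them when their fixed point sets are nonempty and bounded and the noise is standard in that inner product.

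### D. Convergence to the Centroid Estimator

The constants in Theorem 2 can deteriorate as the observations approach a degenerate configuration. That theorem also requires bounded multipliers. We now remove both restrictions for the output of the CRNN.

In Lemmas 6 and 7, $F$ is given by (2), $\Omega$ is a box, and (1) is feasible. All constants in these lemmas depend only on $H$ and $\Omega$.

**Lemma 6:** There is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, some nonempty closed convex set $S$ has the following properties, with $\rho=\operatorname{dist}(\cdot,S)$:

$$\|F\|\le C(\rho+\delta)\ \text{ everywhere},\qquad F^T\nabla\rho\ge\delta\ \text{ wherever }\rho\ge C\delta. \tag{17}$$

*Proof:* The set $\{(u,q'):0\in Mu+q'+\mathcal N_K(u)\}$ is a finite union of polyhedra $\mathcal G_i$. Let $\Pi_i$ be their projections onto the second factor. Let $\kappa_1-1$ be a common constant for (H2), and put $a_0=(\kappa_0+1)\kappa_0^2\kappa_1$.

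We first find $q'$ and $s\in[\delta,C\delta]$ such that

- $\|q'-q\|\le s$ and $q'$ lies in some $\Pi_i$;
- every $\Pi_i$ within distance $a_0s$ of $q'$ contains $q'$.

Start with $q'=q$ and $s=\delta$. If some $\Pi_i$ violates the second condition, project $q'$ onto the intersection of $\Pi_i$ with all members that already contain $q'$. By (H1), this moves $q'$ by at most $\kappa a_0s$. Replace $s$ by $(1+\kappa a_0)s$. The number of members containing $q'$ increases, so the procedure ends after boundedly many steps. For small $\delta_0$, (H1) applies at each step.

Let $F'$ be the field (2) for $q'$, and let $S$ be its zero set. This set is nonempty, and it is convex because $F'$ is monotone and continuous. Since $\|F-F'\|\le\kappa_0s$ and $F'$ is Lipschitz, the first bound in (17) holds.

Form $\tilde u$ using $q'$. By (3), $(\tilde u,q'-F'(u))$ lies in some $\mathcal G_i$. If $\|F'(u)\|\le a_0s$, then $q'\in\Pi_i$, and (H2) gives $\rho(u)\le\kappa_1\|F'(u)\|$. Consequently, $\|F'\|\ge a_0s$ wherever $\rho=\kappa_1a_0s$. At such points, (4) gives

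$$F'^T\nabla\rho\ge\frac{\|F'\|^2}{\kappa_0^2\rho}\ge(\kappa_0+1)s.$$

Monotonicity along normal rays extends the bound $(\kappa_0+1)s$ to all points with $\rho\ge\kappa_1a_0s$. There, $F^T\nabla\rho\ge s\ge\delta$. ∎

**Lemma 7:** There are a finite set $\mathcal A\subset R^n$ and $\eta_0>0$, independent of $\theta$, such that every normal cone of $X^*$ is generated by vectors from $\mathcal A$. If $\|F(u)\|\le\eta\le\eta_0$, then $\operatorname{dist}(x,X^*)\le C\eta$ and

$$F_x(u)\in\operatorname{cone}\Big\{a\in\mathcal A:\ \sup_{x'\in X^*}a^T(x'-x)\le C\eta\Big\}.$$

*Proof:* Problem (1) minimizes the polyhedral function $f_\theta$, equal to $\sup_{v\in V}v^T(Hx-\theta)$ on $\Omega$ and to $+\infty$ elsewhere. Each of its subdifferentials is the sum of a normal cone of $\Omega$ and the image under $H^T$ of a face of $V$. These sums form a finite family of polyhedra, independent of $\theta$.

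Choose $\eta_0$ smaller than the distance from the origin to every member that does not contain it. Let $\mathcal A$ collect generators of the conic hulls of the other members. At a minimizer of a polyhedral function, the normal cone of the solution set is the conic hull of the subdifferential. This proves the first claim.

Put $\theta'=\theta-F_v(u)$. Inclusion (3) says that

$$H\tilde x-\theta'\in\mathcal N_V(\tilde v),\qquad F_x(u)\in H^T\tilde v+\mathcal N_\Omega(\tilde x).$$

Thus $F_x(u)\in\partial f_{\theta'}(\tilde x)$. By the choice of $\eta_0$, the point $\tilde x$ belongs to the solution set $X^*(\theta')$ for the data $\theta'$. Also, $F_x(u)$ is a nonnegative combination of vectors of $\mathcal A$ normal to $X^*(\theta')$ at $\tilde x$.

Nonempty solution sets of a linear program are Lipschitz in the right-hand side, in the Hausdorff distance [19]. Hence $X^*(\theta')$ and $X^*$ are within $C\eta$ of each other. Since $\|x-\tilde x\|\le\eta$, both remaining claims follow. ∎

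**Theorem 3:** Let $\Omega$ be a box, and let $R_0>0$. There are $C$ and $\lambda_*$, depending only on $D,B,A,\Omega$ and $R_0$, with the following property. For all $(d,b,p)$ such that $X^*$ is nonempty with diameter at most $R_0$, every initial state, and every gain at least $\lambda_0\ge\lambda_*$,

$$\limsup_{T\to\infty}\mathsf W(\mu_T[w],U_{X^*})\le C\sqrt{\log\lambda_0/\lambda_0}\quad\text{almost surely}. \tag{18}$$

In particular, if $\lambda(t)\to\infty$, then $\bar w(T)$ converges almost surely to the centroid $x_c$ of $X^*$.

If the initial state is an equilibrium and $\lambda(t)\ge\lambda_0\ge\lambda_*$ for all $t$, then also

$$E\|\bar w(T)-x_c\|\le C\big(\sqrt{\log\lambda_0/\lambda_0}+T^{-1/2}\big). \tag{19}$$

*Proof:* Put $\tau=R_0^2$ and $\delta=\sqrt{\log\lambda_0/\lambda_0}$. Take $S$ and $\rho$ from Lemma 6. Lemma 1, with threshold $C\delta$ and $\gamma=\lambda_0\delta/2$, gives $\operatorname{av}\rho_j\le C\delta$.

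Points of $S$ satisfy $\|F\|\le C\delta\le\eta_0$. By Lemma 7, every state therefore satisfies

$$\operatorname{dist}(x,X^*)\le\rho(u)+C\delta. \tag{20}$$

Let $L$ be the subspace of $R^n$ parallel to $X^*$. Its orthogonal complement is the normal cone at a relative interior point, so only finitely many subspaces $L$ occur. Put $\Gamma=PX^*$ and $\xi=Px$. Every normal cone of $\Gamma$ is generated by vectors from $P\mathcal A$.

Consider a block on which the bound $C(\rho_j+\delta)$ for $\|F\|$ in (17) is at most $\eta_0$. For $x'\in X^*$, we have $\|(I-P)(x'-x)\|\le\operatorname{dist}(x,X^*)$. Lemma 7 therefore gives (15), with $f=PF_x$, the set $P\mathcal A$, and $\eta=C(\rho_j+\delta)$. By Lemma 4,

$$\Delta_j\le C(\rho_j+\delta).$$

On any other block, $\rho_j+\delta\ge c$, and the same bound follows from $\Delta_j\le R_0+\rho_j+C\delta$.

Now write $X^*=\Gamma+x^\perp$ with $x^\perp\perp L$. Since $\|w-(\xi+x^\perp)\|\le2\operatorname{dist}(x,X^*)$, Lemma 3 and (20) prove (18).

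For (19), an equilibrium has $\rho<C\delta$ by (17). Thus (8) holds from time zero, and $E\rho_j+E\Delta_j\le C\delta$ for every $j$. Use (14) with the centered coordinate functions. After division by $T$, the martingale contributes $O(T^{-1/2})$ in expectation. The endpoint terms and the incomplete block contribute $O(\min\{1,T^{-1}\})$. ∎

**Theorem 4:** Let $\Omega=\{x:x^TQx\le\alpha\}$, with $g_\Omega$ the Euclidean projection, and suppose that $Z$ is nonempty and bounded. Then (18) holds with its right side replaced by a deterministic quantity that tends to zero as $\lambda_0\to\infty$. In particular, $\bar w(T)\to x_c$ almost surely if $\lambda(t)\to\infty$.

The hypothesis on $Z$ holds, for example, if $X^*$ is nonempty and bounded, $B$ has full row rank, and some feasible point satisfies all inequalities strictly.

*Proof:* Define $L,\Gamma,\xi$ as in Theorem 3, but let $\rho=\operatorname{dist}(\cdot,Z)$. If $L=\{0\}$, then (9) suffices. Otherwise, fix a relative interior point $x^0$ of $X^*$. We claim that, for sufficiently small $\rho(u)$,

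$$(PF_x(u))^T(x'-x)\le C\rho(u)\,\|PF_x(u)\|\qquad(x'\in X^*). \tag{21}$$

Let $(x^*,v^*)=g_Z(u)$, and note that $(x^0,v^*)\in Z$. There are two cases.

- If $(x^0)^TQx^0=\alpha$, the convex quadratic attains its maximum over $X^*$ in the relative interior. It is then constant on $X^*$, so $PQ=0$.
- If $(x^0)^TQx^0<\alpha$, then $H^Tv^*=0$.

In both cases $PH^Tv^*=0$. Let $H_i$ denote the rows of $H$. By (3),

$$PF_x=\sum_i(\tilde v_i-v_i^*)PH_i^T+\mu PQ\tilde x,$$

where $\mu\ge0$, and $\mu=0$ unless $\tilde x^TQ\tilde x=\alpha$. We show that each nonzero term equals $t_iP\nabla h_i$, where $t_i>0$ and $h_i$ is an affine function with

$$h_i\le0\text{ on }X^*,\qquad h_i(x^0)\le-c,\qquad |h_i(x)|\le C\rho,\qquad\|\nabla h_i\|\le C. \tag{22}$$

A nonzero row term has $PH_i^T\ne0$, so the residual $H_ix'-\theta_i$ is not identically zero on $X^*$. Throughout $X^*$, this residual lies in the normal cone at $v_i^*$ of the $i$th factor of $V$. Hence $v_i^*$ is an endpoint of that factor, the residual has constant sign on $X^*$, and it is nonzero at $x^0$.

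Let $h_i$ be the residual or its negative, whichever is nonpositive on $X^*$, and let $t_i=|\tilde v_i-v_i^*|$. Since $0<t_i\le C\rho$, the point $\tilde v_i$ is interior to its factor. By (2), $|h_i(x)|=|\tilde v_i-v_i|\le C\rho$.

The last term can be nonzero only in the second case. For it, take $h_0(x')=(Q\tilde x)^T(x'-\tilde x)$ and $t_0=\mu$. Convexity gives $h_0(x')\le(x'^TQx'-\alpha)/2$, and $\|x-\tilde x\|\le C\rho$. Thus (22) holds.

For $x'\in X^*$, we now have $(P\nabla h_i)^T(x'-x)=h_i(x')+O(\rho)$. Summing bounds the left side of (21) by $C\rho\sum t_i$. Taking $x'=x^0$ instead gives $\sum t_i\le C\|PF_x\|$. This proves (21).

On a block where (21) applies, $\zeta=\xi-Y^j$ satisfies

$$\tfrac12\,d\|\zeta\|^2\le C\rho_j\,\lambda\|PF_x\|\,dt+\rho_j\|d\Lambda\|.$$

Hence $\Delta_j^2\le\rho_j^2+C\rho_j\mathcal V_j$, where $\mathcal V_j$ is the integral of $\lambda\|PF_x\|\,dt+\|d\Lambda\|$ over the block. On all other blocks, $\Delta_j\le C\rho_j$.

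It remains to bound $\operatorname{av}\mathcal V_j$ independently of the gain. Lemma 2, applied to an orthonormal basis of $L$, handles the first part. For the second, let $\Gamma$ contain a ball with center $y_0$ and radius $r_0$. Then $r_0\|d\Lambda\|\le(Y^j-y_0)^Td\Lambda$. By Itô's formula for $\|Y^j-y_0\|^2$, the block integral of the right side is at most a constant plus a martingale difference of bounded variance. Thus $\operatorname{av}\mathcal V_j\le C$.

The Cauchy–Schwarz inequality and (9) give $\operatorname{av}\Delta_j\le C(\bar\rho+\sqrt{\bar\rho})$. Lemma 3 completes the proof as in Theorem 3. ∎

## III. Illustrative Examples

*Example 1 (optimal estimation under bounded errors):* Let $d=\Phi x-\epsilon$, where $x$ and $\epsilon$ are independent and uniform on bounded boxes $\Omega_1$ and $\Omega_2$. Consider the following noise-constrained LAD problem, of the kind discussed in [1]:

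$$\min\ \|\Phi x-\epsilon-d\|_1\quad\text{s.t.}\quad(x,\epsilon)\in\Omega_1\times\Omega_2.$$

Its solution set is an affine graph over $\{x\in\Omega_1:\Phi x-d\in\Omega_2\}$, and the posterior law of $x$ is uniform on this polytope. The $x$ part of the centroid is therefore $E[x\mid d]$. By Theorem 3, the averaged CRNN computes this minimum mean square error estimator up to $C\sqrt{\log\lambda_0/\lambda_0}$, with the same $C$ for all such observations.

The choice of solution matters. Take an unrestricted scalar location parameter and $m$ independent errors uniform on $[-1,1]$. Every point of $[\max_id_i-1,\ \min_id_i+1]$ is a possible output of the noiseless CRNN. Either endpoint has mean square error $8/((m+1)(m+2))$. The centroid is the midrange, whose mean square error is $2/((m+1)(m+2))$.

*Example 2 (sharpness of the rate):* Let $n=m=1$, $D=0$ and $\Omega=[0,1]$, with constant gain. The stationary density of $x$ is proportional to $\exp(-\lambda\operatorname{dist}(x,\Omega)^2)$. The output law has total mass $\sqrt{\pi/\lambda}/(1+\sqrt{\pi/\lambda})$ at the two endpoints and is uniform between them.

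Testing with $|w-1/2|$ shows that its distance from $U_{[0,1]}$ is at least one quarter of this mass. Thus the order in (18) cannot be improved beyond the logarithmic factor.

*Example 3 (sharpness of the depth):* Write $u=(s,y)\in R\times R^{N-1}$, and fix $0<s_0<1$. Let $h$ be smooth, nondecreasing, bounded above and bounded away from zero. Require that $h$ be concave on $[s_0,\infty)$ and that $h(s)=s$ on $[s_0,1]$. Let $F$ be the gradient of

$$\frac{\|y\|^2}{2h(s)^2}+\frac12\operatorname{dist}(s,[s_0,1])^2.$$

Then $Z=[s_0,1]\times\{0\}$. For $s'\in[s_0,1]$, we have $h(s)-h'(s)(s-s')\ge\inf h$. This gives $F(u)^T(u-z)\ge c\rho(u)^2$, so $F$ is admissible.

Integrating the Gibbs density over $y$ shows that the weak-noise density on $Z$ is proportional to $s^{N-1}$. It is nonuniform for $N>1$. As $s_0\to0$, the length of $Z$ tends to one, and the distance from the mean to the right endpoint tends to $1/(N+1)$. Hence Theorem 2 fails for general admissible fields, and (11) is sharp within a factor of two.

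## IV. Conclusion

Weak isotropic noise resolves the ambiguity that degeneracy leaves in the compact CRNN. For box constraints and a bounded solution set, the output samples that set uniformly and averages to its centroid, with an error bound that does not deteriorate near degenerate observations. The same limit holds for an exactly projected ellipsoidal constraint when the equilibrium set is bounded. The uniform law extends to all admissible piecewise affine networks, and interior selection extends to all admissible networks.

The proofs use equal noise intensities and exact weights. The constants in the rates depend on the conditioning of the matrices, and no rate is claimed for the ellipsoidal case.
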